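# Verifying and Repairing Bivariate Causal Statements Based on Induced Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When hidden confounding is allowed, every acyclic list of linear bivariate causal statements fits the observational data. Compatibility scores have therefore been used only to falsify such lists. We prove that in dense random linear models on $n$ variables, the confounding induced by a list can also verify and repair it. The confounding need not be sparse or of low rank. Our main result is an all-or-nothing law. If the statements about one cause induce bounded confounding and are correct for any $\delta n$ downstream variables, then they are accurate for all earlier variables. For coefficients of constant variance and non-degenerate noise, their total squared error is $O(1/n)$. As a consequence, minimizing induced confounding corrects adversarial errors whenever true statements have a majority of linear size, and it corrects independent errors at any fixed rate below one. The accuracy is optimal, and so is the majority threshold: at a tie, every method can be forced to make an exponentially large error. We also give a polynomial-time algorithm that corrects a constant fraction of adversarial errors from $O(n)$ observational samples.

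## 1 Introduction

Human experts and large language models often express causal knowledge one pair of variables at a time. Some of these statements are wrong, and the experiments that would reveal which ones are rarely available. Can the correct statements in a list expose and replace the incorrect ones, when only confounded observational data is at hand?

Existing methods for evaluation without ground truth aim at falsification. They compare causal graphs with data (Eulig et al., 2025; Orchard et al., 2026) or with each other (Faller et al., 2024). Jahn & Janzing (2026) show that a complete acyclic list of linear bivariate statements always extends to a unique multivariate model, and they propose to reject the list if this model needs too much confounding. They prove that true lists have a positive expected score in random models. A good score remains inconclusive in their framework, and they leave open whether compatibility can supply missing statements.

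We answer these questions for dense random models at two levels. First, we determine what is possible without limits on computation. Low confounding alone cannot prove correctness, because regression produces a list that induces no confounding at all. We show, however, that a list with low confounding cannot be *partly* correct: if it is substantially wrong about one variable, it must be wrong about almost all later ones. This yields a repair procedure that tolerates adversarial errors up to the majority threshold and fills in missing statements. We prove matching lower bounds for its threshold and its accuracy.

Second, we give a polynomial-time repair algorithm for a constant fraction of adversarial errors of arbitrary size. It also provides a score that estimates the actual distance between a list and the ground truth.

The closest causal results concern invalid instruments (Kang et al., 2016) and unknown sets of null outcomes or null treatments (Wang et al., 2017; Zhou et al., 2024; Miao et al., 2023). They also use majority or sparsity conditions, but require instruments or a latent variable model with few confounders. Zheng et al. (2022) show how known null outcomes narrow sensitivity bounds in a factor model. Here, the necessary redundancy comes from the causal mechanisms among the observed variables. In the language of coding theory, these mechanisms form a noisy real-valued tree code (Schulman, 1996; Pudlák, 2016). Our algorithm adapts $\ell_1$ decoding (Candès & Tao, 2005; Candès & Randall, 2008) to this triangular structure. Narayanan & Weidner (2020) proposed convex optimization for tree codes, and Wang (2026) constructs efficiently decodable ones. In our setting, the code cannot be designed and is seen only through a confounded covariance matrix.

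## 2 Verification for Linear Bivariate Causal Statements

### 2.1 Linear Structural Equation Models and Statements

Consider a linear structural equation model (SEM)
$$\mathbf X=\Gamma\mathbf X+\mathbf N,$$
where $\Gamma\in\mathbb R^{n\times n}$ is strictly lower-triangular and $\Omega=\operatorname{Cov}(\mathbf N)$ is positive definite. We write
$$H=I-\Gamma,\qquad A=H^{-1},\qquad \Sigma=\operatorname{Cov}(\mathbf X)=A\Omega A^\top .$$
The total effect of $X_i$ on $X_k$ is $A_{ki}$, and a *bivariate statement* is a claimed value for it. We group statements by their cause. The true effects of $X_i$ form the column $a_i=Ae_i$. The claimed effects form a vector $b$ in
$$\mathcal A_i=\{x\in\mathbb R^n: x_i=1,\ x_k=0\text{ for }k<i\},$$
some of whose entries may be missing.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $(s,t]$ for an interval of integers. The restriction of $x$ to a set $S$ is $x_S$, padded with zeros where necessary.

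### 2.2 Confounding Measure

A complete list is a unit lower-triangular matrix $\hat A$. It induces the SEM with noise $\hat{\mathbf N}=\hat A^{-1}\mathbf X$ (Jahn & Janzing, 2026, Lemma 2.3). We use a different confounding measure from theirs, which treats each cause separately.

**Definition 2.1** (confounding norm)**.** For $x\in\mathbb R^n$, let
$$|x|_\Sigma=(x^\top\Sigma^{-1}x)^{1/2}=\|\Omega^{-1/2}Hx\|.$$

Below, $\operatorname{Var}(\cdot\mid\cdot)$ denotes the residual variance of a linear regression.

**Lemma 2.2.** *Let $b$ be the $i$-th column of a complete list. Let $R_i^2$ be the partial $R^2$ of $\hat N_i$ on the later noise variables, given the earlier ones. Then*
$$|b|_\Sigma^{-2}=(1-R_i^2)\operatorname{Var}(X_i\mid \mathbf X_{<i}).$$

Hence, minimizing $|b|_\Sigma$ minimizes the induced confounding between $X_i$ and the later variables, on the partial $R^2$ scale used in sensitivity analysis (Cinelli & Hazlett, 2020). All proofs are in Appendix B.

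The true noise enters our bounds through
$$\sigma^2=\max_k\Omega_{kk},\qquad \eta_i=|a_i|_\Sigma=\operatorname{Var}(N_i\mid \mathbf N_{-i})^{-1/2}.$$
These quantities are bounded if every noise variable has bounded variance and contains an independent component whose variance is bounded below. The remaining noise may come from any number of hidden confounders, each of which may affect all variables.

### 2.3 Random Causal Models

We use a quantitative form of Assumption 2.8 of Jahn & Janzing (2026).

**Assumption 2.3.** For $k>l$, we have $\Gamma_{kl}=\gamma\xi_{kl}$, where $n^{-1/2}\le\gamma\le1$ and:

1. (Unbiasedness) $\mathbb E[\xi_{kl}]=0$;
2. (Independence) $\Omega$ and all $\xi_{kl}$ are mutually independent;
3. (Common scale) $\operatorname{Var}(\xi_{kl})\ge1$ and $\mathbb E\exp(\xi_{kl}^2/K^2)\le2$.

The model has *bounded densities* if, in addition, each $\xi_{kl}$ has a density bounded by $K$.

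We call $\kappa=\gamma\sqrt n$ the *coupling strength*. For coefficients of constant variance, it has order $\sqrt n$. Throughout, $\delta\in(0,1/2]$ is fixed and $n$ is sufficiently large. The constants $c,C>0$ depend only on $\delta$ and $K$ and may change from line to line.

An estimate $\hat\Sigma$ is *admissible* if $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$. For centered Gaussian noise, the empirical covariance of $Cn$ samples is admissible with probability at least $1-2e^{-n}$, whatever the condition number of $\Sigma$ (Vershynin, 2018, Theorem 4.6.1).

### 2.4 Compatibility and Verification

**Theorem 2.4** (all-or-nothing law)**.** *Suppose Assumption 2.3 holds with bounded densities. With probability $1-O(e^{-n})$, the following holds simultaneously for all $j$, all $Z\subseteq(j,n]$ with $|Z|\ge\delta n$, and all $x\in\mathbb R^n$:*
$$\|x_{\le j}\|\le C\Big(\frac{\sigma|x|_\Sigma}{\kappa}+\|x_Z\|\Big).\tag{1}$$
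*In particular, for every cause $i$ and every vector $b$ of statements,*
$$\|(b-a_i)_{\le j}\|\le C\Big(\frac{\sigma(|b|_\Sigma+\eta_i)}{\kappa}+\|(b-a_i)_Z\|\Big).$$

Thus, when the induced confounding is bounded, the error of all statements up to $X_j$ is controlled by the error of the *best* $\delta n$ later statements. We need not know which statements these are. The list may be chosen with full knowledge of the model and the data.

Intuitively, a false claim about the effect on one variable changes the predicted effects on its descendants. The list must either change those statements as well or cancel the change through confounding, and cancelling it for many descendants is expensive. The proof shows that vectors of small confounding norm lie near a low-dimensional subspace, and that every large set $Z$ detects every direction in this subspace.

### 2.5 Repairing False and Missing Statements

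Fix $i\le j$, and let $O\subseteq(j,n]$ be a set of indices for which the statements $b_k$ are available.

**Definition 2.5** (least confounded repair)**.** Given an integer $q\le|O|$ and a tolerance $\zeta\ge0$, let $\tilde a$ minimize $|x|_{\hat\Sigma}$ over all $x\in\mathcal A_i$ such that $\|(x-b)_S\|\le\zeta$ for some $S\subseteq O$ of size $q$.

This procedure needs no knowledge of $\gamma$, $\sigma$ or $\eta_i$. It also supplies the effects on $X_{i+1},\dots,X_j$ when no statements about them were made.

**Theorem 2.6** (repair)**.** *Suppose Assumption 2.3 holds with bounded densities and $\hat\Sigma$ is admissible. Suppose an unknown set $T\subseteq O$ satisfies $|T|\ge q$ and $\|(b-a_i)_T\|\le\zeta$. Put $\varrho=\sigma\eta_i/\kappa+\zeta$. Then*
$$\|(\tilde a-a_i)_{\le j}\|\le C\varrho$$
*with probability $1-O(e^{-n})$ in each of the following cases.*

1. *(Adversarial errors) We have $2q\ge|O|+\delta n$. In this case, the bound holds simultaneously for all causes and all such lists.*
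2. *(Independent errors) We have $q\ge2\delta n$. Given $(\Gamma,\Omega)$, the sets $O,T$ are fixed, and the errors $b_k-A_{ki}$ for $k\in O\setminus T$ are independent, with densities at most $c\sqrt n/\varrho$.*

Suppose that $\gamma$ is constant, $\sigma\eta_i$ is bounded and $\zeta=0$. Then the squared errors of the repaired statements about $X_i$ sum to $O(1/n)$. The second case covers Gaussian errors with arbitrary means and standard deviation at least $C/n$, even if 99% of the statements are false.

Wrong causal directions can be handled too. Read a statement $k\to i$ as claiming $b_k=0$, and suppose that at most $t$ statements about the effects of $X_i$ are false and at most $s$ are missing. Minimize $|x|_{\hat\Sigma}$ over all $x\in\mathbb R^n$ that contradict at most $t$ statements. This uses no causal ordering. The minimizer differs from $a_i$ in at most $2t+s$ entries, so the same proof gives error $C\sigma\eta_i/\kappa$ on the first $\lfloor n-2t-s-\delta n\rfloor$ variables of the true ordering.

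### 2.6 Lower Bounds

**Theorem 2.7** (optimality)**.** *Let the $\xi_{kl}$ be standard Gaussian, and fix $i,j$ with $j-i\ge\delta n$. There is a distribution of $\Omega$, independent of $\Gamma$, under which $\|\Omega\|\le9$ and $\eta_i\le3$ with probability $1-o(1)$, and for which the following holds. Let $\tilde a$ be any estimator that knows $\Sigma$, the true effects of all causes other than $X_i$, and the available statements about $X_i$.*

1. *Suppose the statements indexed by a fixed subset of $(i,j]$ of size at least $\delta n$ are missing, and all others are true. Then $\|(\tilde a-a_i)_{\le j}\|\ge c/\kappa$ with probability $1-o(1)$.*
2. *For any disjoint $O_1,O_2\subseteq(i,n]$, there is a random list of statements indexed by $O_1\cup O_2$ that is true on one of the two sets, such that, with probability at least $1/2-o(1)$,*
$$\|(\tilde a-a_i)_{\le j}\|\ge\frac{(e^{\delta\kappa^2/8}-1)^{1/2}}{3\kappa}.$$

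The first part shows that the rate $1/\kappa$ is optimal. The second, with $|O_1|=|O_2|$, shows that the majority threshold is sharp. Taking both sets empty shows that the observational data alone also leaves an error that is exponential in $\kappa^2$.

## 3 Efficient Repair for Linear Bivariate Causal Statements

### 3.1 Computation of a Repair

Definition 2.5 searches over exponentially many subsets. The usual analysis of $\ell_1$ decoding does not apply, because vectors of small confounding norm can concentrate on the last few variables, and an adversary can corrupt exactly those. We therefore truncate the list at many endpoints and give less weight to statements close to the endpoint.

The algorithm takes the causal ordering, the scale $\gamma$, a bound $\eta\ge\eta_i$, and an admissible $\hat\Sigma$. Let $j=\lfloor(1-\delta)n\rfloor$, and set missing statements to zero.

**Step 1.** For each endpoint $m\in(n-\delta n/2,n]$, define
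$$\|x\|_{(m)}=\sum_{l\le m}(m-l+\gamma^{-2})\,|x_l|.$$

**Step 2.** For each endpoint, compute a candidate
$$a^{(m)}\in\arg\min\big\{\|x-b\|_{(m)}:\ x\in\mathcal A_i,\ |x|_{\hat\Sigma}\le\sqrt2\,\eta\big\}.$$

**Step 3.** Measure Euclidean distances between candidates on the first $j$ coordinates. For each candidate, find the smallest ball centered at it that contains more than half of all candidates. Return a candidate $\tilde a$ with the smallest radius.

The algorithm solves $O(n)$ second-order cone programs per cause. Step 3 is the median selection rule described by Hsu & Sabato (2016).

### 3.2 Theoretical Analysis

**Theorem 3.1** (efficient repair)**.** *Under Assumption 2.3, there is $\varepsilon=\varepsilon(\delta,K)>0$ such that the following holds with probability $1-O(1/n)$. Simultaneously for all $i$, all admissible $\hat\Sigma$, all $\eta\ge\eta_i$, all $b\in\mathcal A_i$ and all $F\subseteq\{1,\dots,n\}$ with $|F|\le\varepsilon n$,*
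$$\|(\tilde a-a_i)_{\le j}\|\le C\Big(\frac{\sigma\eta}{\kappa}+\frac{\|\Omega\|^{1/2}\eta}{\kappa^3}+\|(b-a_i)_{F^c}\|\Big).$$

The errors in $F$ do not enter the bound. Since $\|\Omega\|\le n\sigma^2$, the second term is at most the first whenever $\gamma\ge n^{-1/4}$. The same holds up to a constant for all $\gamma$ if $\|\Omega\|=O(\sigma^2)$. In these cases, the algorithm attains the optimal rate $1/\kappa$. Bounded densities are not needed, so each edge may be absent with a fixed probability below one.

The proof bounds the error at each distance from the endpoint in terms of the error at half that distance. For most endpoints, these bounds hold at every scale and every interval ending there contains few false statements.

### 3.3 Error Score

Let $\tilde A$ collect the repaired columns of a complete list $\hat A$, and let $\|\cdot\|_{\mathrm F}$ be the Frobenius norm of the leading $j\times j$ block. The quantity $\|\hat A-\tilde A\|_{\mathrm F}$ can be computed without ground truth. Summing the squared bound of Theorem 3.1 over all causes gives the following.

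**Corollary 3.2.** *Suppose that $\gamma\ge n^{-1/4}$, that $\eta\ge\max_i\eta_i$, and that at most $\varepsilon n$ statements per cause are false. On the event of Theorem 3.1,*
$$\Big|\|\hat A-\tilde A\|_{\mathrm F}-\|\hat A-A\|_{\mathrm F}\Big|\le\|\tilde A-A\|_{\mathrm F}\le C\sigma\eta/\gamma .$$

For constant $\gamma$ and bounded $\sigma\eta$, the squared errors of all $\binom j2$ repaired statements sum to $O(1)$.

## 4 Discussion

In dense random linear models, induced confounding carries enough information to verify, complete and repair causal statements. We determined the threshold for adversarial errors and the optimal dependence of the accuracy on the coupling strength.

The guarantees have limits. They concern total effects, and they exclude the last $\delta n$ variables, which serve to check the others. Errors and tolerances are measured in the units of Assumption 2.3, in which distant effects can be exponentially large in $\kappa^2$. Our constants are too large to be informative for systems with ten variables. High accuracy also requires strong coupling. This is inherent in the confounding norm: changing a statement about $X_l$ by $\tau$ changes the norm by at most $|\tau|\operatorname{Var}(X_l\mid\mathbf X_{-l})^{-1/2}$.

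Two questions remain open. The efficient algorithm corrects a small constant fraction of errors, and we do not know whether the majority threshold can be reached in polynomial time. We also do not know whether the all-or-nothing law extends to graphs with slowly growing degree.

## Impact Statement

These results may help to audit causal claims made by humans or language models. A repaired list is reliable only under the stated assumptions. In particular, a source that consistently reports regression coefficients as causal effects passes every check considered here.

## A Additional Background

We use the following known results.

**Fact A.1** (Vershynin, 2018, Proposition 2.6.1 and Theorem 4.4.5)**.** Under Assumption 2.3, any linear combination $g$ of the $\xi_{kl}$ whose coefficient vector has norm at most one satisfies $\mathbb Ee^{cg^2}\le2$. With probability at least $1-2e^{-n}$, both $\|\Gamma\|$ and $\|H\|$ are at most $C_1\kappa$. Here $c$ and $C_1>1$ depend only on $K$.

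**Fact A.2** (Rudelson & Vershynin, 2015, Theorem 1.1)**.** Let $W$ have independent coordinates with densities at most $K'$, and let $P$ be an orthogonal projection of rank $d$. For an absolute constant $C_0$, the density of $PW$ on the range of $P$ is at most $(C_0K')^d$, and
$$\Pr[\|PW\|\le s\sqrt d]\le(C_0K's)^d.$$

**Fact A.3** (symmetrization, contraction and bounded differences; Boucheron et al., 2013, Chapters 6 and 11)**.** Let $f_1,\dots,f_u$ be independent random continuous functions on a compact set. Let $\phi(s)=\min(|s|,1)$ and
$$D=\sup\sum_k\big(\mathbb E\phi(f_k)-\phi(f_k)\big).$$
For independent uniform signs $\theta_k$, we have $\mathbb ED\le2\,\mathbb E\sup\sum_k\theta_kf_k$. Moreover, $\Pr[D\ge\mathbb ED+s]\le e^{-2s^2/u}$.

**Fact A.4** (Anderson, 1955)**.** If a Gaussian vector $W\in\mathbb R^d$ has covariance at least $s^2I$, then $\Pr[\|W-w\|\le t]\le\Pr[s^2\chi_d^2\le t^2]$ for every $w$ and every $t\ge 0$.

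## B Proofs

Except in the proof of Theorem 2.7, we condition on $\Omega$.

### B.1 Proof of Lemma 2.2

The inverse covariance matrix of $\hat{\mathbf N}$ is $\hat A^\top\Sigma^{-1}\hat A$, whose $i$-th diagonal entry is $|b|_\Sigma^2$. Hence
$$|b|_\Sigma^{-2}=\operatorname{Var}(\hat N_i\mid\hat{\mathbf N}_{-i})=(1-R_i^2)\operatorname{Var}(\hat N_i\mid\hat{\mathbf N}_{<i}).$$
Since $\hat A$ is unit lower-triangular, the last variance equals $\operatorname{Var}(X_i\mid\mathbf X_{<i})$. ∎

### B.2 Proof of Theorem 2.4

Let $r=\lfloor\delta n/8\rfloor\ge\delta n/10$, and let $U$ be spanned by $r$ leading eigenvectors of $\Omega$. The remaining eigenvalues are at most $\operatorname{tr}(\Omega)/r\le10\sigma^2/\delta$. Therefore
$$\operatorname{dist}(Hx,U)\le C\sigma|x|_\Sigma\qquad\text{for all }x.\tag{2}$$
Let $H_j$ be the leading $j\times j$ block of $H$.

**Lemma B.1.** *For each $j\le n$, there is a subspace $L_j\subseteq\mathbb R^j$, determined by $H_j$ and $\Omega$, such that with probability $1-O(e^{-n})$, for all $j$ and $x$,*
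$$\dim L_j\le3r,\qquad\operatorname{dist}(x_{\le j},L_j)\le C\operatorname{dist}(Hx,U)/\kappa.$$

*Proof.* Fix $k>r$. Rows $r+1,\dots,k-1$ of $H$ are linearly independent and supported on the first $k-1$ coordinates. Their orthogonal complement in $\mathbb R^{k-1}$ has dimension $r$ and is independent of row $k$. By Fact A.2, row $k$ has distance at least $s\gamma\sqrt r$ from their span, except with probability $(C_0Ks)^r$. For a small constant $s$, this probability is at most $e^{-2n}$. We may thus assume that all these distances are at least $c_1\kappa$, for a constant $c_1\le1$, and that $\|H\|\le C_1\kappa$.

For $j>r$, let $M$ consist of rows $r+1,\dots,j$ of $H_j$. The product of its $j-r$ singular values is the product of the distances above, so it is at least $(c_1\kappa)^{j-r}$. Each singular value is at most $C_1\kappa$. Put $\tau=C_1(c_1/C_1)^{10/\delta}$. If $r$ singular values were below $\tau\kappa$, we would obtain $(\tau/C_1)^r>(c_1/C_1)^n$, which contradicts $r\ge\delta n/10$.

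Since $H_j^\top H_j\succeq M^\top M$, at most $2r$ singular values of $H_j$ are below $\tau\kappa$. This also holds trivially for $j\le r$. Let $V_j$ be the span of the corresponding right singular vectors, and define
$$L_j=V_j+H_j^{-1}U_{\le j}.$$
If $Hx\in y+U$, then triangularity gives $x_{\le j}\in H_j^{-1}y_{\le j}+H_j^{-1}U_{\le j}$. The vector $H_j^{-1}y_{\le j}$ is within $\|y\|/(\tau\kappa)$ of $V_j$, which proves the lemma. ∎

Now fix $j$ and $Z$, and write
$$H=\begin{pmatrix}H_j&0\\-G&H'\end{pmatrix}.$$
Let $P$ be the orthogonal projection in $\mathbb R^{(j,n]}$ onto the orthogonal complement of
$$U_{>j}+H'\{w:w_Z=0\}.$$
Its rank is at least $|Z|-r\ge7\delta n/8$. Crucially, $(P,L_j)$ is independent of $G$.

Condition on $P$ and $L_j$, with $\dim L_j\le3r$. For a fixed unit vector $v$, the coordinates of $Gv/\gamma$ are independent, and their densities are at most $C_0K$ by Fact A.2 with $d=1$. Applying the fact again gives, for small $s$,
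$$\Pr[\|PGv\|\le2s\kappa]\le(Cs)^{7\delta n/8}.$$
The unit sphere of $L_j$ has an $(s/C_1)$-net with at most $(3C_1/s)^{3\delta n/8}$ points. The probability that some net point satisfies $\|PGv\|\le2s\kappa$ is therefore at most $(Cs)^{\delta n/2}$. Choose the constant $s$ so that this is at most $8^{-n}$.

There are at most $n2^n$ pairs $(j,Z)$. A union bound, together with $\|G\|\le C_1\kappa$, shows that with probability $1-O(e^{-n})$, for all pairs,
$$\|PGv\|\ge s\kappa\|v\|\qquad\text{for all }v\in L_j.\tag{3}$$

Suppose first that $x_Z=0$. Write $Hx\in y+U$ with $\|y\|=\operatorname{dist}(Hx,U)$. Applying $P$ to the last $n-j$ coordinates gives $\|PGx_{\le j}\|\le\|y\|$. By Lemma B.1, we have $x_{\le j}=v+v'$ with $v\in L_j$ and $\|v'\|\le C\|y\|/\kappa$. Then (3) yields
$$s\kappa\|v\|\le\|y\|+C_1\kappa\|v'\|\le C\|y\|.$$
Thus $\|x_{\le j}\|\le C\operatorname{dist}(Hx,U)/\kappa$.

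For general $x$, apply this bound to $x-x_Z$, which has the same first $j$ coordinates. By (2),
$$\operatorname{dist}(H(x-x_Z),U)\le C\sigma|x|_\Sigma+C_1\kappa\|x_Z\|.$$
This proves (1). The second claim follows by taking $x=b-a_i$. ∎

### B.3 Proof of Theorem 2.6

We work on the events of Theorem 2.4 and Lemma B.1. The true column is feasible in Definition 2.5, so admissibility gives
$$|\tilde a|_\Sigma\le\sqrt2\,|\tilde a|_{\hat\Sigma}\le\sqrt2\,|a_i|_{\hat\Sigma}\le2\eta_i.$$
Hence $x=\tilde a-a_i$ satisfies $|x|_\Sigma\le3\eta_i$. Let $S$ be a set of size $q$ with $\|(\tilde a-b)_S\|\le\zeta$. Then $\|x_{S\cap T}\|\le2\zeta$. By (1), it suffices to show that $|S\cap T|\ge\delta n$.

In the first case, $|S\cap T|\ge2q-|O|\ge\delta n$.

In the second case, it suffices to rule out that $S'=S\setminus T$ has size at least $\delta n$. By (2) and Lemma B.1, the vector $x$ is within $C\sigma\eta_i/\kappa$ of $L_n$. Hence $(b-a_i)_{S'}$ is within $C\varrho$ of the restriction of $L_n$ to $S'$.

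Condition on $\Gamma$ and fix any $S'\subseteq O\setminus T$ of size at least $\delta n$. The restriction of $L_n$ to $S'$ is a fixed subspace of codimension $d\ge5\delta n/8$. By Fact A.2, the error vector lies within $C\varrho$ of it with probability at most
$$\Big(C_0\cdot\frac{c\sqrt n}{\varrho}\cdot\frac{C\varrho}{\sqrt d}\Big)^d\le8^{-n},$$
provided the constant $c$ in the theorem is small enough. A union bound over the at most $2^n$ sets $S'$ completes the proof. ∎

### B.4 Proof of Theorem 2.7

Let $\lambda_k=0$ for $k\le i$. For $k>i$, let the $\lambda_k$ be independent $\mathcal N(0,1/n)$ variables, independent of $\Gamma$. Put
$$Q=I+\lambda e_i^\top,\qquad\Omega=QQ^\top .$$
Then $\|\Omega\|\le(1+\|\lambda\|)^2$ and $\eta_i^2=1+\|\lambda\|^2$. The claimed bounds on $\Omega$ follow because $\|\lambda\|\le2$ with probability $1-o(1)$.

**The conditional distribution of $a_i$.** The Cholesky factor of $\Sigma$ is $B=AQ$. Knowing $\Sigma$ is therefore equivalent to knowing
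$$B^{-1}=H-\lambda h^\top,$$
where $h^\top$ is row $i$ of $H$. The first $i$ rows reveal $h$. Each row $k>i$ reveals $\lambda_kh$ with independent $\mathcal N(0,\gamma^2)$ noise in each of its first $k-1$ coordinates. Given $\Sigma$, the variables $\lambda_k$ with $k>i$ are thus independent Gaussians with variance
$$v=\big(n+\|h\|^2/\gamma^2\big)^{-1}.$$
Since $\|h\|^2/\gamma^2$ is distributed as $\gamma^{-2}+\chi^2_{i-1}$, we have $v\ge1/(4n)$ with probability $1-o(1)$.

Moreover, $A=B-B\lambda e_i^\top$ and $B\lambda=A\lambda$. All columns other than $a_i$ are functions of $\Sigma$, so they give the estimator no further information. The trailing block $H_+$ of $H$ on $(i,n]$ is also a function of $\Sigma$. Given $\Sigma$, the vector $(a_i)_{>i}$ is Gaussian with inverse covariance $H_+^\top H_+/v$.

**Part 1.** Conditioning further on the available statements replaces the inverse covariance by its principal submatrix on the missing indices. With probability $1-o(1)$ over $\Sigma$, this submatrix has norm at most $4nC_1^2\kappa^2$. The missing statements then have conditional covariance at least $I/(4nC_1^2\kappa^2)$. There are at least $\delta n$ of them, so Fact A.4 gives the claim.

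**Part 2.** Let $\lambda'$ be a conditionally independent copy of $\lambda$ given $\Sigma$, and put $a'=Be_i-B\lambda'$. Toss a fair coin to choose one of $O_1,O_2$. Report $a_i$ on the chosen set and $a'$ on the other.

Exchanging $\lambda$ with $\lambda'$ and reversing the coin preserves both the joint distribution and the input of the estimator. With $x=a_i-a'$, the triangle inequality therefore gives, for every $s$,
$$\Pr\big[\|(\tilde a-a_i)_{\le j}\|\ge s\big]\ge\tfrac12\Pr\big[\|x_{\le j}\|\ge2s\big].\tag{4}$$

We have $x=Ay$ with $y=\lambda'-\lambda$. Given $\Sigma$, the coordinates $y_k$ for $k>i$ are independent $\mathcal N(0,2v)$ variables. This law depends only on $h$. Hence, given $h$, the vector $y$ is independent of $H_+$, and $H_+$ has its original distribution. The recursion
$$x_k=\sum_{i<l<k}\Gamma_{kl}x_l+y_k$$
now shows that $x_k=(\gamma^2\|x_{<k}\|^2+2v)^{1/2}g_k$ for independent standard Gaussians $g_k$. Consequently,
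$$\gamma^2\|x_{\le j}\|^2+2v=2v\prod_{k=i+1}^j(1+\gamma^2g_k^2).$$
With probability $1-o(1)$, at least a quarter of these $g_k$ satisfy $|g_k|\ge1$. Since $1+\gamma^2\ge e^{\gamma^2/2}$, we then have
$$\|x_{\le j}\|^2\ge\frac{e^{\delta\kappa^2/8}-1}{2\kappa^2}.$$
Together with (4), this proves the claim. ∎

### B.5 Proof of Theorem 3.1

For a block of rows $R=(t-u,t]\subseteq\{1,\dots,n\}$, define
$$\pi_l=\Big(1+\frac{t-l}{u}\Big)^{1/2},\qquad \ell_R(x)=\sum_{l\le t}\pi_l|x_l|,\qquad |x|_R=\|\Omega_{RR}^{-1/2}(Hx)_R\|.$$
By the Schur complement formula, $|x|_R\le|x|_\Sigma$. The next lemma uses the small-ball method of Mendelson (2015).

**Lemma B.2** (one block)**.** *There are $\Lambda\ge1$ and $c_0>0$, depending only on $K$, such that with probability at least $1-2e^{-c_0u}$, all $x$ satisfy*
$$\|x_{\le t-u}\|\le\frac16\|x_{\le t}\|+\frac{\Lambda}{\sqrt u}\Big[\Big(1+\frac1{\gamma\sqrt u}\Big)\ell_R(x)+\frac\sigma\gamma|x|_R\Big],\tag{5}$$
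$$\|(\Gamma x)_R\|\le\Lambda\gamma\big(\sqrt u\,\|x_{\le t}\|+\ell_R(x)\big).\tag{6}$$
*This event depends only on the rows of $\Gamma$ in $R$.*

*Proof.* We may take $x\in\mathbb R^t$. Constants in this proof depend only on $K$. For all $g\in\mathbb R^t$ and $\tau>0$,
$$\langle g,x\rangle\le\tau\ell_R(x)+\|x\|\Big(\sum_l(|g_l|-\tau\pi_l)_+^2\Big)^{1/2}.\tag{7}$$

Suppose that $x$ violates (5), and normalize it so that $\|x_{\le t-u}\|=1$. With $y=(Hx)_R$, the pair $(x,y)$ lies in the deterministic compact set $\mathcal T$ defined by
$$\|x_{\le t-u}\|=1,\quad\|x\|\le6,\quad\ell_R(x)\le\frac{\min(\sqrt u,\gamma u)}\Lambda,\quad\|\Omega_{RR}^{-1/2}y\|\le\frac{\gamma\sqrt u}{\sigma\Lambda}.$$
It is also a common zero of the functions
$$f_k(x,y)=\sum_{l<k}\xi_{kl}x_l+\frac{y_k-x_k}{\gamma},\qquad k\in R.$$
We show that such a zero is unlikely to exist.

Fix a point of $\mathcal T$, and let $f_k'$ be an independent copy of $f_k$. The difference $f_k-f_k'$ has second moment at least $2\|x_{<k}\|^2\ge2$ and fourth moment at most $C\|x_{<k}\|^4$. By the Paley–Zygmund inequality, $\Pr[|f_k-f_k'|\ge1]\ge2p$ for a constant $p>0$. Since $\phi(f_k-f_k')\le\phi(f_k)+\phi(f_k')$, we get $\mathbb E\phi(f_k)\ge p$. A common zero therefore forces $D\ge pu$, where $D$ is the supremum over $\mathcal T$ in Fact A.3.

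To bound $\mathbb ED$, put $g_l=u^{-1/2}\sum_{k\in R,\,k>l}\theta_k\xi_{kl}$. Then
$$\sum_{k\in R}\theta_kf_k=\sqrt u\,\langle g,x\rangle+\langle\theta,y\rangle/\gamma-\langle\theta,x_R\rangle/\gamma.$$
The last term is at most $\ell_R(x)/\gamma\le u/\Lambda$. The supremum of the middle term has expectation at most $u/\Lambda$, because $\mathbb E\|\Omega_{RR}^{1/2}\theta\|\le\sigma\sqrt u$. For the first term, Fact A.1 gives
$$\sum_l\mathbb E(|g_l|-\tau\pi_l)_+^2\le\sum_l\frac{\mathbb Eg_l^6}{\tau^4\pi_l^4}\le\frac{Cu}{\tau^4}.$$
By (7) and Fact A.3,
$$\mathbb ED\le2u\Big(\frac{\tau+2}\Lambda+\frac C{\tau^2}\Big).$$
Choosing first $\tau$ and then $\Lambda$ large makes this at most $pu/2$. Hence (5) fails with probability at most $e^{-p^2u/2}$.

For (6), fix a unit vector $w\in\mathbb R^R$, and now put $g_l=\sum_{k\in R,\,k>l}w_k\xi_{kl}$. These variables are independent, and $\mathbb Ee^{2cg_l^2}\le2$ for some constant $c$. Therefore
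$$\mathbb E\exp\Big(c\sum_l(|g_l|-\pi_l)_+^2\Big)\le\prod_l\big(1+2e^{-c\pi_l^2}\big)\le e^{Cu}.$$
By Markov's inequality, $\sum_l(|g_l|-\pi_l)_+^2\le Cu$ except with probability $e^{-3u}$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^u$ points. The norm $\|(\Gamma x)_R\|$ is at most twice the maximum of $\gamma\langle g,x\rangle$ over the net. Thus (7) with $\tau=1$ proves (6) for large $\Lambda$, except with probability $e^{-u}$. ∎

Choose a constant integer $u_1\ge1$ with $\sum_{u\ge u_1}2e^{-c_0u}\le\delta/40$, and set
$$u_0=\max\{u_1,\lfloor(2\Lambda\gamma)^{-2}\rfloor\},\qquad\mathcal U=\{u_0,2u_0,4u_0,\dots\}.$$
Then $c\gamma^{-2}\le u_0\le C\gamma^{-2}$ and $u_0<n/2$. Call an endpoint $m$ *regular* if (5) and (6) hold for the block $(m-u_0,m]$ and for all blocks $(m-2u,m-u]$ with $u\in\mathcal U$ and $2u<m$.

**Lemma B.3** (all scales)**.** *With probability $1-O(1/n)$, at most $\delta n/10$ endpoints are not regular. For a regular endpoint $m$ and any $x$, put*
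$$\nu(u)=\|x_{\le m-u}\|,\qquad\beta=\frac{n\sigma}\gamma+\frac{\|\Omega\|^{1/2}}{\gamma^3},\qquad M(x)=\|x\|_{(m)}+\beta|x|_\Sigma.$$
*Then*
$$u_0^{3/2}\nu(0)+\sum_{u\in\mathcal U}u^{3/2}\nu(u)\le CM(x).\tag{8}$$

*Proof.* For each block position relative to $m$, count the endpoints at which that block fails. If the block has length $u$, this count has mean at most $2ne^{-c_0u}$. Endpoints at distance at least $u$ use disjoint rows, so its variance is at most $4nue^{-c_0u}$. The sum of all counts thus has mean at most $\delta n/20$ and standard deviation $O(\sqrt n)$. Chebyshev's inequality proves the first claim.

Now let $m$ be regular. For $u\in\mathcal U$ with $2u<m$, apply (5) to $R_u=(m-2u,m-u]$. Since $\gamma\sqrt u\ge c$ and $2^{3/2}/6<1/2$,
$$(2u)^{3/2}\nu(2u)\le\tfrac12u^{3/2}\nu(u)+Cu\,\ell_{R_u}(x)+Cu\,\sigma|x|_\Sigma/\gamma.$$
For $2u\ge m$, the left side is zero. Summing geometric series over the remaining $u$ gives $\sum_uu\le n$ and
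$$\sum_uu\,\ell_{R_u}(x)\le\sum_{l\le m}|x_l|\sum_{u\in\mathcal U,\ u\le m-l}\sqrt{u(m-l)}\le C\|x\|_{(m)}.$$
Hence $\Phi=\sum_{u\in\mathcal U}u^{3/2}\nu(u)$ satisfies
$$\Phi-u_0^{3/2}\nu(u_0)\le\Phi/2+CM(x).$$
As $\nu(u_0)\le\nu(0)$, it remains to show that $u_0^{3/2}\nu(0)\le CM(x)$.

If $u_0=u_1$, this follows from $\nu(0)\le\|x\|_{(m)}$. Otherwise, $\Lambda\gamma\sqrt{u_0}\le1/2$. For $R=(m-u_0,m]$, we have $x_R=(\Gamma x)_R+(Hx)_R$. Then (5) and (6) give
$$\begin{aligned}\nu(0)&\le\nu(u_0)+\|(\Gamma x)_R\|+\|Hx\|\\&\le\frac23\nu(0)+\frac C{\sqrt{u_0}}\Big(\ell_R(x)+\frac\sigma\gamma|x|_\Sigma\Big)+\|\Omega\|^{1/2}|x|_\Sigma.\end{aligned}$$
Rearrange and multiply by $u_0^{3/2}$. The claim follows from $u_0\ell_R(x)\le C\|x\|_{(m)}$ and $u_0\le\gamma^{-2}\le n$. ∎

**Endpoints with few errors.** We work on the event of Lemma B.3, which does not depend on the list. The following selection of endpoints is familiar from interactive coding. Put $\varepsilon'=10\varepsilon/\delta$, and call $m$ *clean* if
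$$|F\cap(m-u,m]|\le\varepsilon'u\qquad\text{for all integers }u\ge1.$$
Take the largest endpoint that is not clean, remove an interval that witnesses this, and repeat to the left of that interval. The removed intervals are disjoint and cover all endpoints that are not clean. Their total length is at most $|F|/\varepsilon'\le\delta n/10$. There are at least $\delta n/2$ endpoints, so more than half of them are both regular and clean.

**Accuracy at these endpoints.** Fix such an $m$. Apply the Cauchy–Schwarz inequality on $(m-u_0,m]$ and on each $(m-2u,m-u]$ with $u\in\mathcal U$. A block of length $u$ has weights at most $Cu$ and contains at most $2\varepsilon'u$ elements of $F$. By (8), all $x$ therefore satisfy
$$\|x_F\|_{(m)}\le C\sqrt{\varepsilon'}\Big(u_0^{3/2}\nu(0)+\sum_{u\in\mathcal U}u^{3/2}\nu(u)\Big)\le\frac14M(x),\tag{9}$$
once $\varepsilon$ is a sufficiently small constant.

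Now take $x=a^{(m)}-a_i$ and $z=b-a_i$. By admissibility, $a_i$ is feasible in Step 2 and $|x|_\Sigma\le3\eta$. Optimality gives $\|x-z\|_{(m)}\le\|z\|_{(m)}$. Splitting both sides over $F$ and $F^c$, we obtain
$$\|x\|_{(m)}\le2\|x_F\|_{(m)}+2\|z_{F^c}\|_{(m)}.$$
Together with (9), and since all weights are at most $2n$, this yields
$$M(x)\le2\beta|x|_\Sigma+4\|z_{F^c}\|_{(m)}\le6\beta\eta+8n^{3/2}\|z_{F^c}\|.$$

Let $d=m-j\ge\delta n/2$. If $d<u_0$, use the first term of (8). Otherwise, use the term with $d/2<u\le d$. In both cases, $\nu(d)\le CM(x)/d^{3/2}$. Since $\beta/n^{3/2}=\sigma/\kappa+\|\Omega\|^{1/2}/\kappa^3$, we get
$$\|(a^{(m)}-a_i)_{\le j}\|\le E:=C\Big(\frac{\sigma\eta}\kappa+\frac{\|\Omega\|^{1/2}\eta}{\kappa^3}+\|z_{F^c}\|\Big).$$

**Selection.** More than half of the candidates are within $E$ of $a_i$ on the first $j$ coordinates. Each of them has radius at most $2E$ in Step 3. The selected ball thus has radius at most $2E$. It contains more than half of all candidates, so it contains one that is within $E$ of $a_i$. Hence $\|(\tilde a-a_i)_{\le j}\|\le3E$. ∎
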